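# A Short Proof of Constant-Factor Approximation for Metric Subset Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider complete undirected graphs whose edge costs obey the triangle inequality. Cheriyan and Vetta gave an $O(1)$-approximation algorithm for subset node-connectivity in such graphs when all terminal requirements lie between $k$ and $1.5k$. We give a short proof of their theorem, based on one greedy rule: keep a family of disjoint trees, and put each new node into the tree farthest from it. The analysis uses the same two lower bounds as theirs and gives a ratio of 30, in place of several hundred. When all requirements are equal, the ratio is 14. Their comparison of node-connectivity with simple edge-connectivity follows, as does their $O(\log r_{\max})$-approximation for metric survivable network design, where $r_{\max}$ is the largest requirement.

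## 1 Introduction

Survivable network design asks for a cheap graph in which prescribed pairs of nodes are joined by many disjoint paths. Throughout, the input is a complete graph $G$ on a set $V$ of $n$ nodes, with non-negative *metric* costs $c$, that is, costs satisfying the triangle inequality. Solutions are simple subgraphs of $G$, and $\mathrm{OPT}$ is the least cost of a solution.

In the *node-connectivity survivable network design problem* (NC-SNDP), each pair of nodes $i,j$ has an integer requirement $r_{i,j}\le n-1$ and must be joined by $r_{i,j}$ openly node-disjoint paths. Our main subject is the following special case. There is a set $T$ of at least two *terminals*, each terminal $i$ has an integer requirement $r_i$ with $1\le k\le r_i\le n-1$, and each pair of terminals $i,j$ needs $\min(r_i,r_j)$ paths. We write $K=\max_{i\in T}r_i$. This is the *subset $k$-connectivity* problem if $K=k$, and the *subset $[k,1.5k]$-connectivity* problem if $K\le 1.5k$.

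Following Cheriyan and Vetta [4], we assume that at least two terminals have requirement $K$. Otherwise the largest requirement can be lowered to the second largest without affecting any pair.

Let $\sigma_i$ be the total cost of the $r_i$ cheapest edges at terminal $i$, and put $\sigma(T)=\sum_{i\in T}\sigma_i$. Let $mst(T)$ be the cost of a minimum spanning tree (MST) of $G[T]$. As in [4], solutions are measured against two lower bounds on $\mathrm{OPT}$:

(i) $\frac12\,\sigma(T)$, and

(ii) $\frac k2\, mst(T)$.

Both hold even if the paths need only be edge-disjoint. The Appendix gives their standard proofs. Our statements are numbered as in [4], and the main one is Theorem 3.

**Theorem 1** *For metric-cost subset $k$-connectivity, a solution of cost at most $5\sigma(T)+2k\cdot mst(T)\le 14\,\mathrm{OPT}$ can be found in deterministic polynomial time.*

Taking $T=V$ and using the edge-disjoint form of the lower bounds gives the following.

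**Corollary 2** *For metric costs and $1\le k\le n-1$, some $k$-node connected spanning subgraph costs at most 14 times as much as the cheapest simple $k$-edge connected spanning subgraph.*

**Theorem 3** *For metric costs and terminal requirements $k\le r_i\le K$ as above, a solution of cost at most*
$$3\sigma(T)+\Big(1+\ln\frac Kk\Big)\big(4\sigma(T)+2(K+1)\,mst(T)\big)$$
*can be found in deterministic polynomial time. For subset $[k,1.5k]$-connectivity, this is at most $9\sigma(T)+6k\cdot mst(T)\le 30\,\mathrm{OPT}$.*

**Theorem 4** *For metric-cost NC-SNDP with largest requirement $r_{\max}\ge1$, a solution of cost at most $48\,(1+\lfloor\log_2 r_{\max}\rfloor)\,\mathrm{OPT}$ can be found in deterministic polynomial time.*

**Remark:** In [4], the bound in Theorem 1 is $10\sigma(T)+2k\cdot mst(T)\le24\,\mathrm{OPT}$, and the ratio in Theorem 3 is estimated at 800 to 1000. Those constants were not optimised. Our main gain is in the proof, which for Theorem 3 consists of the four short Propositions 5–8.

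### Previous work

For $k$-node connected spanning subgraphs with metric costs, Khuller & Raghavachari [10] obtained the ratio $2+2(k-1)/n$, and Kortsarz & Nutov [12] improved it to $2+(k-1)/n$. Belgi & Nutov [2] recently obtained a constant ratio for the spanning problem with arbitrary non-negative costs. For the subset problem with arbitrary costs, the ratios of Laekhanukit [13] and Nutov [14] grow with $k$. Both papers refer to Cheriyan & Vetta for the metric case, and we know of no other proof of that result.

Cheriyan & Vetta [4] route the required paths along disjoint cycles, called tracks, which run parallel to a tour of the terminals. Their main task is to resolve competition among terminals for nearby nodes. To this end they divide the terminals into active and inactive ones, grow disjoint balls, and compensate for overlaps with token arcs. Unequal requirements further call for two look-ahead rules and for consistently ordered neighbour lists among sibling terminals. We need none of these devices. We do take from [4] the lower bounds, the idea of disjoint tracks charged to a tour, and the reduction in Section 5.

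Our greedy rule comes from replica placement. There, Ko & Rubenstein [11] let each node repeatedly switch to the colour farthest from it; see also the game of Gopalakrishnan et al. [8]. Etesami & Başar [5, Theorem 2] proved that equilibria of this game are within a factor of 3 of optimal, by examining the first repeated colour around a node. Proposition 6 is their argument, with the observation that a single greedy pass can replace the equilibrium. Joining a new node to the nearest node of a tree is the greedy Steiner rule of Imase & Waxman [9]. That disjoint connected dominating sets certify node-connectivity is also known; see Zelinka [15] and Censor-Hillel, Ghaffari & Kuhn [3].

Our contribution is to combine these ideas, and to handle unequal requirements by repeatedly dissolving the cheapest tree into the others.

Section 2 develops the greedy rule. Sections 3 and 4, which are independent of each other, prove Theorems 1 and 3. Section 5 derives Theorem 4.

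## 2 Preliminaries and an overview of the greedy rule

For a terminal $i$, put $i_0=i$, and let $i_1,\dots,i_{r_i}$ be the $r_i$ other nodes nearest to $i$, in order of non-decreasing distance. Write $L_i=\{i_0,\dots,i_{r_i}\}$, so that $\sigma_i=\sum_{x\in L_i}c(i,x)$. Ties are always broken arbitrarily. For a tree $D$, let $c(D)$ be its cost, and let $c(x,D)=\min_{y\in V(D)}c(x,y)$.

Fix a cycle $Q$ with node set $T$ and $c(Q)\le 2\,mst(T)$, obtained by doubling an MST and shortcutting. (If $|T|=2$, then $Q$ is a doubled edge.)

The algorithms maintain a non-empty family $F$ of pairwise node-disjoint trees, which we call *tracks*. Their total cost is $c(F)$. At the outset each track is a single node, its *root*. Afterwards $F$ changes only by two operations.

- *Insert* a node $y$ that is not in $F$: choose a track $D$ **maximising** $c(y,D)$, and add $y$ to $D$ by an edge to the nearest node of $D$. This edge is the *link* of $y$.
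- *Discard* a track: its nodes leave $F$, and may be inserted again.

Define the *reach* of any node $x\in V$ by
$$R(x)=\max_{D\in F}c(x,D).$$
The triangle inequality gives $R(x)\le c(x,y)+R(y)$. Also, *the reach of a node never increases*, because tracks only grow or disappear.

At the moment a node $y$ is inserted, its link costs exactly $R(y)$. Hence, whenever $x$ and $y$ lie in the same track and $x$ entered that track before $y$,
$$R(y)\ \le\ \text{cost of the current link of }y\ \le\ c(x,y). \tag{1}$$

Both algorithms use the following two subroutines.

- *Grow tracks along $P$.* Here $P$ is a path with node set $T$ whose first node $s$ has $r_s=K$. Start with $K+1$ tracks, whose roots are the nodes of $L_s$. Then, for each terminal $i$ in the order of $P$, insert one by one the nodes of $L_i$ that are not yet in $F$.
- *Attach a terminal $i$.* For every track not containing $i$, add to the solution an edge from $i$ to the nearest node of that track. These *attaching edges* are not part of $F$.

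We show that growing is cheap, that attaching is cheap, and that terminals attached to many common tracks are highly connected.

**Proposition 5** *After growing tracks along $P$, we have $c(F)\le (K+1)\,c(P)+2\sigma(T)$.*

**Proof:** For each node $x$ of $F$, let $o(x)$ be the first terminal $i$ on $P$ with $x\in L_i$. Then $\sum_x c(x,o(x))\le\sigma(T)$. Let $x_0,\dots,x_p$ be the nodes of a track $D$ in order of entry. By (1) and the triangle inequality,
$$c(D)\le\sum_{t=1}^p c(x_{t-1},x_t)\le \sum_{t=1}^p c\big(o(x_{t-1}),o(x_t)\big)+2\sum_{t=0}^p c\big(x_t,o(x_t)\big).$$
The terminals $o(x_0),\dots,o(x_p)$ occur along $P$ in this order, possibly with repetitions. So the first sum on the right is at most $c(P)$. Now add over the $K+1$ disjoint tracks. ■

**Proposition 6** *Let $i$ be a terminal. Suppose that $F$ contains all nodes of $L_i$ and has $m+1$ tracks, where $m\le r_i$. Then $R(i)\le 3c(i,i_m)$, and attaching $i$ costs at most $3\sigma_i$.*

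**Proof:** It suffices to number the tracks $D_0,\dots,D_m$ so that $c(i,D_t)\le 3c(i,i_t)$ for every $t$. If $i_0,\dots,i_m$ lie in distinct tracks, let $D_t$ be the track of $i_t$.

Otherwise, let $q\le m$ be the least index such that $i_q$ shares a track with some $i_p$, $p<q$. Let $y$ be whichever of $i_p,i_q$ entered that track later. By (1),
$$R(i)\le c(i,y)+R(y)\le c(i,i_q)+c(i_p,i_q)\le 3c(i,i_q).$$
Let $D_t$ be the track of $i_t$ for $t<q$, and number the other tracks arbitrarily. For $t<q$ we have $c(i,D_t)\le c(i,i_t)$. For $t\ge q$ we have $c(i,D_t)\le R(i)\le3c(i,i_t)$. ■

Say that a tree in a graph $H$ *serves* a node $i$ if it contains $i$ or a neighbour of $i$ in $H$. If a tree serves both $i$ and $j$, then $H$ has an $i,j$-path whose internal nodes all lie in that tree.

**Proposition 7** *If $r+1$ pairwise node-disjoint trees in $H$ each serve two distinct nodes $i$ and $j$, then $H$ has $r$ openly disjoint $i,j$-paths.*

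**Proof:** Choose $r-1$ of the trees that contain neither $i$ nor $j$. Each gives an $i,j$-path with at least one internal node. Any further tree gives one more path, possibly the edge $ij$. These $r$ paths are distinct and openly disjoint. ■

## 3 The algorithm for equal requirements

This section proves Theorem 1, so here $K=k$. The first two steps below already give a feasible solution of cost at most $5\sigma(T)+2(k+1)\,mst(T)$. The third is needed only to replace $k+1$ by $k$ in this bound.

(1) [GROW THE TRACKS]
Delete a costliest edge of $Q$ to get a path $P$, and grow $k+1$ tracks along $P$.

(2) [ATTACH]
Attach every terminal.

(3) [SAVE ONE TRACK]
If $|T|>k$, discard a costliest track. Output the graph $H$ formed by the remaining tracks and all attaching edges.

**Proof of Theorem 1:** The running time is clearly polynomial. By Proposition 6, the attaching edges cost at most $3\sigma(T)$. We show that $H$ is feasible and that its tracks cost at most $2k\cdot mst(T)+2\sigma(T)$. The ratio 14 then follows from (i) and (ii).

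Suppose that $|T|\le k$. Then $c(P)\le(1-1/|T|)\,c(Q)\le\frac{2k}{k+1}mst(T)$. Proposition 5 gives the cost bound, and Proposition 7 gives feasibility.

Suppose that $|T|>k$. By Proposition 5, the $k$ remaining tracks cost at most $\frac k{k+1}\big(2(k+1)\,mst(T)+2\sigma(T)\big)$, which gives the cost bound. Each of them serves every terminal.

Assume that terminals $i,j$ have fewer than $k$ openly disjoint paths. By Menger's theorem, all $i,j$-paths meet a set $X$ of at most $k-1$ elements, each of which is a node other than $i,j$ or is the edge $ij$. Some track has no node in $X$, so $X$ must contain the edge $ij$. Thus $X$ has at most $k-2$ nodes. Hence two tracks have no node in $X$, and there is a terminal $h\notin X\cup\{i,j\}$.

One of these two tracks avoids $j$, and it gives an $i,h$-path avoiding $j$ and $X$. Symmetrically, there is an $h,j$-path avoiding $i$ and $X$. Their union contains an $i,j$-path avoiding $X$, a contradiction. ■

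## 4 The algorithm for unequal requirements

Proposition 6 lets terminal $i$ pay for its attachment when there are $r_i+1$ tracks. We therefore reduce the number of tracks one at a time, and attach each terminal when its turn comes. A surviving track only grows, so it continues to serve every terminal attached earlier.

(1) [GROW THE TRACKS]
Among the terminals with requirement $K$, choose $s$ with least $\sigma_s$. There are at least two candidates, so $\sigma_s\le\frac12\sigma(T)$. Delete an edge of $Q$ at $s$ to get a path $P$ starting at $s$, and grow $K+1$ tracks along $P$.

(2) [ATTACH AND DISSOLVE]
For $r=K,K-1,\dots,k$, perform the following *round $r$*.

 (a) Attach every terminal $i$ with $r_i=r$.

 (b) If $r>k$, discard a cheapest track and insert its nodes again, one by one in any order.

The output $H$ consists of all attaching edges and all links ever created, including the links of discarded tracks. An edge created more than once is included once.

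Let $F_r$ be the family at the start of round $r$. It has $r+1$ tracks, and its node set is $\bigcup_{i\in T}L_i$.

**Proposition 8** *Let $W=c(F_K)+4\sigma_s$. The links created by the algorithm cost at most $(1+\ln\frac Kk)\,W$ in total.*

**Proof:** For $k<r\le K$, let $D_r$ be the track discarded in round $r$, and let $z_r$ be its root. At the start of that round, Proposition 6 with $i=s$ and $m=r$ gives
$$R(z_r)\le c(s,z_r)+R(s)\le a_r,\qquad\text{where } a_r=c(s,z_r)+3c(s,s_r).$$
By (1), the reach of every other node of $D_r$ is at most the cost of its link in $D_r$. Since reaches never increase, the links created in round $r$ cost at most $c(D_r)+a_r$. In particular, $c(F_{r-1})\le c(F_r)+a_r$.

Each track keeps its original root, so the nodes $z_r$ are distinct members of $L_s$. Therefore $\sum_r a_r\le 4\sigma_s$, and so $c(F_r)\le W$ for every $r$. As $D_r$ is the cheapest of $r+1$ tracks, $c(D_r)\le W/(r+1)$. All the links together cost at most
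$$c(F_K)+\sum_{r=k+1}^K\Big(a_r+\frac W{r+1}\Big)\le W+W\ln\frac Kk. \qquad ■$$

**Proof of Theorem 3:** There are $O(n^2)$ insertions, so the running time is polynomial.

Consider terminals $i,j$, and let $r=\min(r_i,r_j)$. Each track of $F_r$ contains a track of $F_{r_i}$ and a track of $F_{r_j}$, namely its own earlier states. So it serves both $i$ and $j$ in $H$. By Proposition 7, $H$ has $r$ openly disjoint $i,j$-paths.

The attaching edges cost at most $3\sigma(T)$ by Proposition 6. By Proposition 5 and the choice of $s$, we have $W\le 4\sigma(T)+2(K+1)\,mst(T)$. Proposition 8 now gives the first bound of the theorem.

If $K\le1.5k$, then $1+\ln(K/k)<1.5$, and $K+1\le2k$ because $K$ is an integer less than $2k$. Hence
$$c(H)\le 9\sigma(T)+6k\cdot mst(T)\le 18\,\mathrm{OPT}+12\,\mathrm{OPT}. \qquad ■$$

## 5 The algorithm for NC-SNDP

We now apply the reduction of [4, Section 5]. Since Theorem 3 allows any $k$ and $K$, requirements can simply be grouped by powers of two. We use the following theorem of Goemans & Williamson [7]; see also Agrawal, Klein & Ravi [1]. Here $\delta(U)$ is the set of edges with exactly one end in $U$.

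*Given a graph with non-negative edge costs and a set of node pairs, one can find in deterministic polynomial time a forest $S$ that connects each pair and has the following property. If $x\ge0$ satisfies $x(\delta(U))\ge1$ for every node set $U$ containing exactly one node of some pair, then $c(S)\le2\sum_e c_ex_e$.*

For each power of two $k$ with $1\le k\le r_{\max}$, let *class $k$* consist of the pairs with $k\le r_{i,j}<2k$. Process each non-empty class as follows, and output the union of all the resulting solutions.

(1) [GROUP THE TERMINALS]
Compute the forest $S$ for the pairs of the class. Partition the nodes occurring in these pairs into sets $T_1,\dots,T_q$ according to the components of $S$.

(2) [SOLVE EACH GROUP]
For each such node $i$, let $r_i$ be the largest requirement of a pair of the class containing $i$. Apply Theorem 3 to each terminal set $T_m$ in the graph $G$.

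**Proof of Theorem 4:** Both nodes of a pair $i,j$ in the class lie in one group, and $\min(r_i,r_j)\ge r_{i,j}$. So the output is feasible. Moreover, each group has at least two terminals of largest requirement, as Theorem 3 assumes.

Fix a class $k$ and an optimal solution $H^*$ of the whole instance. Taking $x$ to be $1/k$ times the incidence vector of $H^*$ gives $c(S)\le2\,\mathrm{OPT}/k$. Doubling and shortcutting the components of $S$ then gives $\sum_m mst(T_m)\le4\,\mathrm{OPT}/k$. The groups are disjoint, and each of their nodes $i$ has degree at least $r_i$ in $H^*$, so $\sum_m\sigma(T_m)\le2\,\mathrm{OPT}$.

In every group $K+1\le2k$, and $1+\ln2<1.7$. By Theorem 3, the class costs at most
$$\sum_m\big(10\sigma(T_m)+7k\cdot mst(T_m)\big)\le48\,\mathrm{OPT}.$$
There are $1+\lfloor\log_2r_{\max}\rfloor$ classes. ■

## Appendix: Proofs of the two lower bounds

Let $J$ be a simple subgraph with $\min(r_i,r_j)$ edge-disjoint paths between every two terminals $i,j$.

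For each terminal $i$, some other terminal has requirement at least $r_i$. So $i$ has at least $r_i$ neighbours in $J$, and its edges in $J$ cost at least $\sigma_i$. Summing over $T$ gives $2c(J)\ge\sigma(T)$, which is (i).

For (ii) we use the usual moat argument; compare [1, 6, 7]. For $\rho\ge0$, let $\nu(\rho)$ be the number of components of the graph on $T$ formed by the edges of cost at most $2\rho$. By Kruskal's algorithm, exactly $\nu(\rho)-1$ edges of an MST cost more than $2\rho$. Hence $\int_0^\infty(\nu(\rho)-1)\,d\rho=\frac12 mst(T)$.

The *moat* of a component is the set of nodes of $V$ within distance $\rho$ of it. For fixed $\rho$, the moats are pairwise disjoint. If there are at least two, each separates two terminals, so at least $k$ edges of $J$ leave it. Let $f_e(\rho)$ be the number of moats containing exactly one end of $e$. Then $\sum_{e\in J}f_e(\rho)\ge k(\nu(\rho)-1)$.

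Consider an edge $e=uv$. Let $a\le b$ be the distances from $u$ and $v$ to their nearest terminals, and put $d=(a+b+c_e)/2$. The triangle inequality gives $d\ge b$. We have $f_e=0$ on $[0,a)$, $f_e\le1$ on $[a,b)$, and $f_e\le2$ on $[b,d)$. For $\rho\ge d$, the two nearest terminals are within $2\rho$ of each other, so $u$ and $v$ lie in one moat and $f_e=0$. Thus $\int_0^\infty f_e\,d\rho\le(b-a)+2(d-b)=c_e$. Summing over the edges of $J$ gives $c(J)\ge\frac k2\,mst(T)$. ■
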